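\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\er}{\operatorname{er}}

\title{Countable Traces and Strong Minimax Bounds\\ for Targets in the Class}
\author{Claude}
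\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antos and Lugosi asked which concept classes force every learner to have error of order $1/n$, infinitely often, for one fixed distribution and one fixed concept of the class.  The theory of universal learning answers this question when the target may be any limit of concepts, but its criteria fail when the target must belong to the class.  We settle that case for every Borel-parameterized class on a Polish domain.  The optimal rate is exponential if all restrictions of the class to countable sets are countable.  It is $1/n$ if they are all countable unions of VC classes and one is uncountable, and it is arbitrarily slow otherwise.  In both models we also determine exactly, in terms of finite games, the optimal coefficient of $1/n$ that a single marginal distribution can force.  The proofs rest on the fact that agreement with some concept is the projection of a Borel condition.  Without Borel parameterization the characterization fails in ZFC, even for discrete distributions.
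\end{abstract}

\section{Introduction}

The minimax lower bound of VC theory says that a class of dimension $d$ forces expected error of order $d/n$ from $n$ examples.  The hard distribution and the hard target change with $n$, so the bound does not describe the learning curve of any one problem.  Antos and Lugosi \cite{AL98} therefore introduced \emph{strong} minimax lower bounds, in which one distribution and one concept of the class must be hard for infinitely many $n$.  They proved such bounds for halfspaces and other geometric classes, showed that VC dimension does not decide when they hold, and left the general case open.  Schuurmans \cite{Sch97} had studied the same phenomenon for chains.

The best general results concern a related model.  Bousquet, Hanneke, Moran, van Handel, and Yehudayoff \cite{BHMHY21} proved that optimal learning curves are exponential, linear, or arbitrarily slow, according to which infinite trees the class shatters.  Bousquet, Hanneke, Moran, Shafer, and Tolstikhin \cite{BHMST23} then determined the coefficient of $1/n$ within a factor of $800$, using a hard marginal that does not depend on the learner.  They asked how close to $1$ that factor can be brought.  Both papers call a distribution realizable when the \emph{infimum} of the error over the class is zero.  We call this the \emph{closure model}, since its hard targets are limits of concepts and may lie outside the class.

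This paper treats targets in the class, as in the formulation of Antos and Lugosi.  The answers differ widely.  The finite subsets of $\N$ require arbitrarily slow rates in the closure model.  When the target is a finite set, the first consistent hypothesis in an enumeration has exponentially small expected error.  Some partial results are known for targets in the class.  Countable unions of VC classes are exactly the classes learnable at a rate that depends on the target alone \cite{BI94}, and they admit linear rates \cite{HMT25}.  For online prediction with finitely many mistakes, Wu and Santhanam \cite{WS21} and Lu \cite{Lu24} found countability conditions, and Lu \cite{Lu26} gave an order-theoretic characterization.  None of these classifies learning curves whose constants may depend on both the marginal and the target.

Our starting point is Gupta's analysis of symmetrization \cite{Gupta26}.  He observes that, for a class $\{h_\theta:\theta\in\Theta\}$ with a jointly measurable evaluation map, the event that some concept behaves badly on a sample is the projection of a Borel witness set, and hence analytic.  We apply this to the event that some concept fits an \emph{infinite} sample.  The failure of this event need not be visible on any finite part of the sample, which is why the games of \cite{BHMHY21} do not apply.  If the adversary has to spell out a witness, one digit per round, failure becomes visible in finite time.  A learner never sees the digits, but only finitely many of them matter, and it can search over these.  The upper bounds follow the route
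\begin{align*}
 \text{Borel witness set}
 &\Longrightarrow \text{finitely decidable game}\\
 &\Longrightarrow \text{countably many candidate rules}
 \Longrightarrow \text{learner}.
\end{align*}
The lower bounds also use the witness, to keep the limit of a recursive construction inside the class.

Several ingredients are borrowed.  Making a player exhibit a witness is the classical unfolding of games \cite[\S21]{Kechris95}, and the closed set extracted in Section~\ref{sec:lower} is a standard device in covering theorems for analytic sets \cite{Solecki94}.  Forbidden-pattern rules, their combination with the one-inclusion predictor \cite{HLW94}, and the majority vote in Theorem~\ref{thm:exp} come from \cite{BHMHY21}.  Freezing earlier labels to obtain a fixed hard marginal is the indifference idea of \cite{BHMST23}.  With these tools we prove the following.
\begin{enumerate}[label=(\arabic*)]
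\item For targets in a Borel-parameterized class there are exactly three optimal rates.  The restrictions of the class to countable sets determine which one occurs (Theorem~\ref{thm:main}).
\item The optimal strong minimax constant for a fixed marginal is given by an exact formula, both for targets in the class and in the closure model (Theorem~\ref{thm:main} and Corollary~\ref{cor:closure}).
\item This constant is either $0$ or at least $1/2$, and it equals $1/2$ for thresholds on $\R$ (Corollary~\ref{cor:half}).
\item The classification cannot be obtained by applying the closure theory to countably many subclasses, and it is false without Borel parameterization (Section~\ref{sec:sep}).
\end{enumerate}

The scope is limited in two ways.  Labels are binary and noiseless.  Also, the exact formula concerns a marginal that is hard for all learners at once.  If the marginal may be chosen after the learner, the rates are the same, but we determine the constant only within a factor of $2e$.

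\section{Setting and trace invariants}

Let $\N=\{1,2,\ldots\}$ and let $\X$ be an infinite Polish space.  A nonempty class $\C=\{h_\theta:\theta\in\Theta\}\subseteq\{0,1\}^\X$ is \emph{Borel-parameterized} if $\Theta$ is standard Borel and $(\theta,x)\mapsto h_\theta(x)$ is Borel.  This is also the standing assumption of \cite{BHMHY21,BHMST23}.  Composing with a Borel surjection, we may take $\Theta=\N^\N$.  A \emph{countable trace} of $\C$ is a restriction $\C|_D$ to a countable set $D\subseteq\X$.

A \emph{learner} $A$ is a sequence of universally measurable maps $A_n:(\X\times\{0,1\})^n\times\X\to[0,1]$, read as probabilities of predicting $1$.  Given a Borel probability measure $\mu$ and a target $h$, put
\[
 \er(p)=\int|p-h|\,d\mu,\qquad L_n(A,\mu,h)=\E\,\er\bigl(A_n(S,\cdot)\bigr),
\]
where $S$ consists of $n$ independent points of law $\mu$ labeled by $h$.  Universal measurability is preserved by composition and by integrating out a variable against a Borel probability measure \cite[\S7.7]{BS78}.  In particular, a learner may use auxiliary randomness.  The two \emph{strong minimax constants} are
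\begin{align*}
 \kappa(\C)&=\sup_\mu\,\inf_A\,\sup_{h\in\C}\,\limsup_{n\to\infty} nL_n(A,\mu,h),\\
 \kappa^+(\C)&=\inf_A\,\sup_\mu\,\sup_{h\in\C}\,\limsup_{n\to\infty} nL_n(A,\mu,h).
\end{align*}
Clearly $\kappa\le\kappa^+$.

We will express $\kappa$ through finite prediction games.  Let $U$ be finite, let $F\subseteq\{0,1\}^U$ be nonempty, let $w\in[0,\infty)^U$, and let $I$ be a random subset of $U$.  A \emph{predictor} $B$ maps each partial labeling of $U$ to a vector in $[0,1]^U$.  Set
\[
 \val(F,w,I)=\min_B\,\max_{f\in F}\ \E\sum_{u\in U}w_u\,\bigl|B_u(f|_I)-f(u)\bigr|.
\]
This value is continuous in the law of $I$.  Let $I_w$ contain each $u$ independently with probability $1-e^{-w_u}$.  Thus $I_w$ is the set of points seen in a Poisson sample of intensity $w$.

\begin{definition}[Poisson constant]
For a nonempty class $G\subseteq\{0,1\}^D$, let
\[
 \pi(G)=\sup\{\val(G|_U,w,I_w): U\subseteq D\text{ finite},\ w\in[0,\infty)^U\},
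\]
and let $\pi(\emptyset)=0$.
\end{definition}

Passing to a subclass or a restriction cannot increase $\pi$.  To compare $\pi$ with VC dimension we use the one-inclusion theorem.

\begin{fact}[Haussler, Littlestone, and Warmuth \cite{HLW94}]\label{fact:oig}
Let $U$ be finite and let $F\subseteq\{0,1\}^U$ have VC dimension at most $d$.  There is a way of guessing $f(u)$ from $u$ and $f|_{U\setminus\{u\}}$ that, for each $f\in F$, is wrong for at most $d$ points $u$.
\end{fact}

\begin{proposition}[Comparison with VC dimension]\label{prop:compare}
Every nonempty class satisfies $\VC(G)/(2e)\le\pi(G)\le\VC(G)$.
\end{proposition}

\begin{proof}
Put $w=1$ on a shattered set and average over all its labelings.  Each point is hidden with probability $1/e$ and then contributes $1/2$.  This gives the first inequality.

For the second, let $B$ copy the labels on $I$, and guess at $u\notin I$ by Fact~\ref{fact:oig} for $G|_{I\cup\{u\}}$.  Fix $f$, and let $M_u$ be the event that this guess at $u$ is wrong.  It depends only on $I\setminus\{u\}$.  Since $we^{-w}\le1-e^{-w}$, the loss is
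\[
 \sum_u w_ue^{-w_u}\PP(M_u)\le\sum_u\PP(u\in I)\,\PP(M_u)=\E\,\#\{u\in I:M_u\text{ holds}\}\le\VC(G).\qedhere
\]
\end{proof}

\begin{definition}[Trace invariants]\label{def:inv}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $d(\C)$ is the least integer $d\ge0$ such that every countable trace of $\C$ is a countable union of classes of VC dimension at most $d$.  If there is no such integer, put $d(\C)=\omega$ when every countable trace is a countable union of classes of finite VC dimension, and $d(\C)=\infty$ otherwise.
\item $\Pi(\C)$ is the infimum of all $c\ge0$ such that every countable trace of $\C$ is a countable union of classes $G$ with $\pi(G)\le c$.  If there is no such $c$, put $\Pi(\C)=\infty$.
\end{enumerate}
\end{definition}

Thus $d(\C)=0$ means that every countable trace is countable.  By Proposition~\ref{prop:compare}, $\Pi(\C)$ is finite exactly when $d(\C)$ is an integer, and then
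\begin{equation}\label{eq:compare}
 d(\C)/(2e)\le\Pi(\C)\le d(\C).
\end{equation}

\section{The bridge from traces to rules}

The decompositions in Definition~\ref{def:inv} are chosen separately for each countable set, with no compatibility or measurability.  We now replace them by objects that can be evaluated on a sample.

Write $D^{(k)}$ for the set of $k$-tuples of distinct points of $D$.  A \emph{test} is a nonempty set $F\subseteq\{0,1\}^k$, where $k=k(F)\ge1$.  There are countably many tests.  A class $G\subseteq\{0,1\}^D$ \emph{avoids} a set $\F$ of tests if
\[
 F\not\subseteq\{f(\xi):f\in G\}\qquad\text{for all }F\in\F\text{ and }\xi\in D^{(k(F))}.
\]
Avoiding the single test $\{0,1\}^k$ means having VC dimension less than $k$.  Avoiding $\{F:\pi(F)>c\}$ means that $\pi(G)\le c$.

\begin{definition}[Rules]
An \emph{$\F$-rule} $g$ assigns a pattern $g(\xi,F)\in F$ to every $F\in\F$ and $\xi\in\X^{(k(F))}$.  A labeling $f$ \emph{violates} $g$ at $(\xi,F)$ if $f(\xi)=g(\xi,F)$.  For finite $U\subseteq\X$, let $V_g(U)$ be the set of labelings of $U$ with no violation.  The rule is \emph{valid} for $(\mu,h)$ if
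\[
 \mu^{k(F)}\{\xi\in\X^{(k(F))}:h(\xi)=g(\xi,F)\}=0\qquad\text{for every }F\in\F.
\]
\end{definition}

The class $V_g(U)$ avoids $\F$, because it omits the pattern $g(\xi,F)$ on $\xi$.  If $g$ is valid and $U$ is the set of points in an independent sample from $\mu$, then $h|_U\in V_g(U)$ almost surely.

\begin{fact}[{\cite[Theorem B.1]{BHMHY21}}]\label{fact:game}
Consider an infinite game in which, in each round, the first player moves in a Polish space and the second replies in a countable set.  Suppose the set of plays won by the second player is coanalytic.  Suppose also that it is finitely decidable: each of its members has a finite initial segment all of whose continuations belong to it.  If the first player has no winning strategy, then the second has a universally measurable winning strategy.
\end{fact}

\begin{theorem}[Trace--rule bridge]\label{thm:bridge}
Let $\C$ be Borel-parameterized and let $\F_1,\F_2,\ldots$ be nonempty sets of tests.  Suppose every countable trace of $\C$ can be written as $\bigcup_tG_t$ with $G_t$ avoiding $\F_t$.  Then there are integers $t_j\le j$ and $\F_{t_j}$-rules $g_{j,z}$, for $j\in\N$ and $z\in\X^j$, such that:
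\begin{enumerate}[label=(\alph*)]
\item $g_{j,z}(\xi,F)$ is universally measurable in $(z,\xi)$;
\item for every $\mu$ and $h\in\C$, if the seeds $Z_j\sim\mu^j$ are independent and
\[
 J=\min\{j:g_{j,Z_j}\text{ is valid for }(\mu,h)\},
\]
then $\PP(J>j)$ decays exponentially in $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The game.}  The witness set
\[
 W=\{(\theta,\xi,\eta):h_\theta(\xi)=\eta\}\subseteq\N^\N\times\bigsqcup_{k\ge1}\bigl(\X^{(k)}\times\{0,1\}^k\bigr)
\]
is Borel.  It is therefore the projection of a closed set $\widetilde W$ of quadruples $(\theta,\xi,\eta,v)$ with $v\in\N^\N$ \cite[\S14.A]{Kechris95}.  Split a sequence $a\in\N^\N$ into sequences $a^{(0)},a^{(1)},\ldots$ by
\[
 a^{(r)}_i=a_{2^r(2i-1)}.
\]
The digit $a_t$ belongs to a sequence $a^{(r)}$ with $r<t$.

In round $t$ the adversary plays a digit $a_t\in\N$, a test $F_t\in\F_t$, and a tuple $\xi_t\in\X^{(k(F_t))}$.  The second player replies with $\eta_t\in F_t$.  Formally, the reply is any finite binary string, and a string outside $F_t$ is read as the first element of $F_t$.  The adversary wins if
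\[
 (a^{(0)},\xi_t,\eta_t,a^{(t)})\in\widetilde W\qquad\text{for all }t\ge1.
\]
This condition is closed in the product topology.  The second player's winning set is thus open, hence coanalytic and finitely decidable.

\emph{The adversary has no winning strategy.}  Fix any strategy for the adversary.  There are countably many finite sequences of replies, so all points that it ever plays lie in a countable set $D$.  Write $\C|_D=\bigcup_tG_t$ as in the hypothesis.  In round $t$, reply with a pattern $\eta_t\in F_t$ that no member of $G_t$ takes on $\xi_t$.  If the adversary won this play, then $\theta=a^{(0)}$ would satisfy $h_\theta(\xi_t)=\eta_t$ for all $t$.  But then $h_\theta|_D$ would lie in no $G_t$.  By Fact~\ref{fact:game}, the second player has a universally measurable winning strategy $\sigma$.

\emph{Rules from positions.}  An \emph{index of level $t$} is a list $s=(a_1,\ldots,a_t;F_1,\ldots,F_{t-1})$ with $F_i\in\F_i$.  Its seed length is $m_s=\sum_{i<t}k(F_i)$.  For $z=(\xi_1,\ldots,\xi_{t-1})\in\X^{m_s}$, let $g^s_z(\xi,F)$ be the last reply of $\sigma$ to the moves
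\[
 (a_1,F_1,\xi_1),\ldots,(a_{t-1},F_{t-1},\xi_{t-1}),\ (a_t,F,\xi).
\]
If some $\xi_i$ has repeated entries, let $g^s_z(\xi,F)$ be the first element of $F$.

Fix $\mu$ and $h=h_\theta$.  We claim that for some $s$ the rule $g^s_z$ is valid for a set of seeds $z$ of positive $\mu^{m_s}$-measure.  This set is measurable in the completion by Fubini's theorem.  Suppose it is null for every $s$.  Draw independent tuples $\xi_{t,F,i}\sim\mu^{k(F)}$ for all $t,i\in\N$ and $F\in\F_t$.

For fixed $s$ of level $t$ and fixed $i_1,\ldots,i_{t-1}$, the seed $z=(\xi_{1,F_1,i_1},\ldots,\xi_{t-1,F_{t-1},i_{t-1}})$ has law $\mu^{m_s}$.  So $g^s_z$ is almost surely invalid.  The tuples of level $t$ are independent of $z$, so almost surely $h$ violates $g^s_z$ at $(\xi_{t,F,i},F)$ for some $F$ and $i$.  Fix an outcome in which this holds for all of the countably many choices of $s,i_1,\ldots,i_{t-1}$.

The adversary can now defeat $\sigma$.  At the start it sets $a^{(0)}=\theta$.  Before round $t$ it will have fixed $a^{(0)},\ldots,a^{(t-1)}$, and hence $a_t$.  By the choice of outcome, it can play some $F_t$ and $\xi_t=\xi_{t,F_t,i_t}$ to which $\sigma$ replies $\eta_t=h(\xi_t)$.  Then $(\theta,\xi_t,\eta_t)\in W$, so it can fix $a^{(t)}$ with $(\theta,\xi_t,\eta_t,a^{(t)})\in\widetilde W$.  It wins the resulting play.  This contradiction proves the claim.

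\emph{Enumeration.}  List the indices as $s_0,s_1,\ldots$, with $s_0$ of level $1$.  Suppose $j$ is an odd multiple of $2^i$.  Define $g_{j,z}$ from $s_i$ if its level and seed length are at most $j$, and from $s_0$ otherwise, ignoring unused coordinates of $z$.  Every index is used along an infinite arithmetic progression.  The seeds are independent, so the claim gives (b).
\end{proof}

We call $g_j=g_{j,Z_j}$ the $j$th \emph{candidate}.  The seeds of the first $r$ candidates use at most $r^2$ sample points.

\begin{corollary}[Selection]\label{cor:select}
Under the hypotheses of Theorem~\ref{thm:bridge}, there is a universally measurable procedure that maps $r^2+r$ examples to a rule, and for every $\mu$ and $h\in\C$ the rule is valid with probability tending to $1$ as $r\to\infty$.
\end{corollary}

\begin{proof}
Form $r$ candidates.  Return the first one with no violation on $r$ further examples, or $g_1$ if there is none.  Condition on an infinite sequence of seeds.  Almost surely $J$ is finite and $g_J$ passes.  Each $j<J$ has a test, of some arity $k$, with violation probability $q>0$.  It passes with probability at most $(1-q)^{\lfloor r/k\rfloor}\to0$.  Bounded convergence completes the proof.
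\end{proof}

\section{Learners from candidate rules}\label{sec:upper}

Throughout this section $\C$ is Borel-parameterized.  Fix a Borel linear order on $\X$, and use it to identify a finite set $U$ with $\{1,\ldots,|U|\}$.  Then $V_g(U)$ is a universally measurable function of the seed and the points, with finitely many values for each $|U|$.  We choose one-inclusion guesses and optimal predictors once for each finite instance that occurs.  With this convention all the learners below are universally measurable.

\subsection{Exponential rates}

\begin{theorem}[Countable traces]\label{thm:exp}
If $d(\C)=0$, there is a learner $A$ such that $L_n(A,\mu,h)$ decays exponentially for every $\mu$ and $h\in\C$.
\end{theorem}

\begin{proof}
Let every $\F_t$ consist of the test $\{0,1\}$.  A rule $g$ defines the classifier $x\mapsto1-g(x,\{0,1\})$, which has error zero exactly when $g$ is valid.  Corollary~\ref{cor:select} therefore gives procedures $P_r$, using $r^2+r$ examples, whose output has error zero with probability tending to $1$.

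Split the sample into halves.  For each $r$ for which it is possible, run $P_r$ on as many disjoint batches of the first half as fit.  Let $\hat r$ be the least $r$ for which fewer than a quarter of the outputs make a mistake on the second half.  Return the majority vote of the outputs of $P_{\hat r}$, or $0$ if there is no such $r$.

Fix $(\mu,h)$.  Choose $r^*$ with $\PP(\er(P_{r^*})>0)\le1/8$.  Then choose $\varepsilon>0$ with $\PP(0<\er(P_r)<\varepsilon)\le1/8$ for all $r\le r^*$.  By Hoeffding's inequality and a union bound, the following hold outside an event of exponentially small probability:
\begin{enumerate}[label=(\roman*)]
\item fewer than a quarter of the outputs of $P_{r^*}$ have positive error;
\item for each $r\le r^*$, fewer than a quarter of the outputs have error in $(0,\varepsilon)$;
\item for each $r\le r^*$, every output of error at least $\varepsilon$ makes a mistake on the second half, and no output of error zero does.
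\end{enumerate}
By (i) and (iii), $\hat r\le r^*$.  By (ii) and (iii), fewer than half of the outputs of $P_{\hat r}$ have positive error.  Their majority then has error zero.
\end{proof}

\subsection{Linear rates}

\begin{theorem}[Countable unions of VC classes]\label{thm:lin}
If $d(\C)\ne\infty$, there is a learner $A$ with $\limsup_n nL_n(A,\mu,h)<\infty$ for every $\mu$ and $h\in\C$.  If $d(\C)$ is an integer, this limit superior is at most $d(\C)$.
\end{theorem}

\begin{proof}
Let $\F_t$ consist of the cube of dimension $d(\C)+1$ if $d(\C)$ is an integer, and of the cube of dimension $t$ if $d(\C)=\omega$.  In the second case we can renumber the pieces of any trace so that $G_t$ is empty or has VC dimension below $t$.  Theorem~\ref{thm:bridge} thus applies.  Let $k_j$ be the dimension of the cube used by $g_j$.

Form $r=\lfloor n^{1/4}\rfloor$ candidates from the first $r^2$ examples.  Call the remaining $N-1$ examples the training sample.  Select the first candidate $g_j$ with no violation on it, and predict $0$ if there is none.  At a training point, repeat its label.  At any other point $x$, use Fact~\ref{fact:oig} for $V_{g_j}(U)$, where $U$ consists of $x$ and the training points.

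Condition on an infinite sequence of seeds, and regard the test point as an $N$th example.  Call a position $i\le N$ \emph{bad for $j$} if the other $N-1$ examples contain no violation of $g_j$ and the prediction made from them using $g_j$ is wrong at $i$.  By exchangeability, position $N$ is bad with probability $1/N$ times the expected number of bad positions.

If the $N$ examples contain no violation, then $h|_U\in V_{g_j}(U)$, so at most $k_j-1$ positions are bad.  Otherwise, a bad position lies in every violating tuple of positions.  There are then at most $k_j$ bad positions, and none if two violating tuples are disjoint.  If $g_j$ has violation probability $q_j>0$, the expected number of bad positions is therefore at most $k_j\alpha_{j,N}$, where
\[
 \alpha_{j,N}=\PP\bigl(\mathrm{Bin}(\lfloor N/k_j\rfloor,q_j)\le1\bigr)\longrightarrow0.
\]
When $J\le r$, the selected index is almost surely at most $J$.  Averaging over the seeds gives
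\[
 N\,L_n(A,\mu,h)\le N\,\PP(J>r)+\E\Bigl[k_J-1+\sum_{j<J}k_j\alpha_{j,N}\Bigr].
\]
Since $J$ has an exponential tail and $k_j=O(j)$, the first term vanishes in the limit and $\sum_{j\le J}k_j$ is integrable.  Dominated convergence and $N/n\to1$ give $\limsup_n nL_n\le\E k_J-1$.
\end{proof}

\subsection{The sharp constant for a fixed marginal}

\begin{theorem}[Sharp upper bound]\label{thm:sharp}
$\kappa(\C)\le\Pi(\C)$.
\end{theorem}

\begin{proof}
Assume $\Pi(\C)<c<\infty$, so that $d=d(\C)$ is an integer.  Fix $\mu$; the learner may depend on it.  Apply Theorem~\ref{thm:bridge} with $\F_t=\{F:\pi(F)>c\}$ for all $t$.  Every resulting rule satisfies $\pi(V_g(U))\le c$ for all finite $U$.

\emph{Prediction from a valid rule.}  Given a rule $g$ and $\ell\ge2$ examples, put $M=\ell^3$ and $\lambda=\ell-\ell^{2/3}$.  To predict at $x$, draw a uniform position $T\in\{1,\ldots,M\}$.  Independently draw a set $I$ of positions, including each one independently with probability $1-e^{-\lambda/M}$.  If $T\in I$ or $|I|>\ell$, predict $0$.  By Bernstein's inequality this happens with probability at most $\ell^{-2}+\exp(-\ell^{1/3}/2)$.

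Otherwise form a list of $M$ points.  Put the first $|I|$ training points at the positions in $I$, put $x$ at position $T$, and fill the other positions with fresh draws from $\mu$.  Let $U$ be the set of points in the list, and let $w_u$ be $\lambda/M$ times the multiplicity of $u$.  Apply an optimal predictor for $\val(V_g(U),w,I_w)$ to the labels at the positions in $I$, and output its coordinate at $x$.  Output $0$ if $V_g(U)$ is empty.

Compare this with an ideal experiment in which the whole list is drawn from $\mu^M$, independently of $(T,I)$, and the predictor is always applied at the $T$th point.  The two experiments have the same law on the event $\{T\notin I,\ |I|\le\ell\}$.  In the ideal experiment, condition on the list.  The set of labeled points has the law of $I_w$.  The test point is independent of that set and equals $u$ with probability $w_u/\lambda$.  If $g$ is valid, then $h|_U\in V_g(U)$ almost surely, and the expected loss is at most $c/\lambda$.  So for every valid $g$ the expected error is at most
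\begin{equation}\label{eq:pool}
 c/\lambda+\ell^{-2}+\exp(-\ell^{1/3}/2)=(c+o(1))/\ell.
\end{equation}

\emph{Protection against an invalid rule.}  Corollary~\ref{cor:select} gives no rate for its failure probability, so a further step is needed.  Fix $\varepsilon\in(0,1/4)$ and $R>0$, and divide the $n$ examples into four blocks.  On the first, select a rule $g$ by Corollary~\ref{cor:select} with $r=\lfloor n^{1/4}\rfloor$.  On two blocks of size $\lfloor\varepsilon n\rfloor$, run the learner of Theorem~\ref{thm:lin}, obtaining $p_0$ and $p_0'$.  On the remaining $\ell\sim(1-2\varepsilon)n$ examples, run the procedure above with $g$ and average over its randomness, obtaining $p_1:\X\to[0,1]$.  Return $p_1$ if $\int|p_1-p_0|\,d\mu\le R/n$, and return $p_0'$ otherwise.

Let $E$ be the event that $g$ is invalid, so $\PP(E)\to0$.  Let $E'$ be the event that $p_1$ is rejected.  The error of the output is at most
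\[
 \er(p_1)\one_{E^c}+\bigl(\er(p_0)+R/n\bigr)\one_E+\er(p_0')\one_{E'}.
\]
The first term is controlled by \eqref{eq:pool}.  The second has expectation $o(1/n)$, since $p_0$ is independent of $E$.  For the third, the triangle inequality gives
\[
 E'\subseteq E\cup\{\er(p_0)+\er(p_1)\one_{E^c}>R/n\}.
\]
By Markov's inequality, $\limsup_n\PP(E')\le(d/\varepsilon+2c)/R$.  Since $p_0'$ is independent of $E'$, every $h\in\C$ satisfies
\[
 \limsup_n nL_n(A,\mu,h)\le\frac{c}{1-2\varepsilon}+\frac d\varepsilon\cdot\frac{d/\varepsilon+2c}{R}.
\]
Let $R\to\infty$, then $\varepsilon\to0$, then $c\downarrow\Pi(\C)$.
\end{proof}

\section{A single hard marginal}\label{sec:lower}

A countable trace of a Borel-parameterized class is the image of the Borel map $\theta\mapsto(h_\theta(x))_{x\in D}$.  It is therefore analytic in $\{0,1\}^D$, and the lower bounds need nothing more.

\begin{theorem}[Strong lower bounds]\label{thm:lower}
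Let $D\subseteq\X$ be countable and let $G\subseteq\{0,1\}^D$ be analytic.  Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $c\ge0$, $G$ is not a countable union of classes with $\pi\le c$, and $\rho_n=c/n$;
\item $G$ is not a countable union of classes of finite VC dimension, and $\rho_n\to0$.
\end{enumerate}
Then there is a distribution $\mu$ on $D$ such that every learner $A$ has a target $h\in G$ with $L_n(A,\mu,h)>\rho_n$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Call a class \emph{small} if it has $\pi\le c$ in case (a), or finite VC dimension in case (b).  Choose a continuous surjection $\varphi:\N^\N\to G$.  Let $O$ be the union of all open sets whose image is a countable union of small classes.  By second countability, $\varphi(O)$ is such a union too.  Hence $K=\N^\N\setminus O$ is closed and nonempty.

A \emph{cell} is a nonempty set $K\cap[s]$, where $[s]$ is the set of extensions of a finite sequence $s$.  The image of a cell is never small.  Otherwise $\varphi([s])\subseteq\varphi(K\cap[s])\cup\varphi(O)$ would force $[s]\subseteq O$.

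\emph{One hard sample size.}  For weights $\nu$ on a finite set $U$, with total mass $|\nu|\le1$, consider $n$ independent trials.  Each hits $u$ with probability $\nu_u$ and hits nothing with probability $1-|\nu|$.  Let $I_{n,\nu}$ be the set of points hit.  We claim that for every cell $Q$ and $p\in(0,1)$ there are arbitrarily large $n$, with a finite $U\subseteq D$ and weights $\nu$ of mass at most $p$, such that
\begin{equation}\label{eq:block}
 \val(\varphi(Q)|_U,\nu,I_{n,\nu})>\rho_n.
\end{equation}
In case (a), choose $U,w$ with $\val(\varphi(Q)|_U,w,I_w)>c$, and put $\nu=w/n$.  For each $U'\subseteq U$, the probability of missing $U'$ is $(1-w(U')/n)^n\to e^{-w(U')}$.  By inclusion--exclusion, the law of $I_{n,\nu}$ tends to that of $I_w$.  This gives \eqref{eq:block} for large $n$.  In case (b), take $n$ with $\rho_n<p/4$ and spread mass $p$ evenly over $2n$ shattered points.  Each is missed with probability at least $1/2$.  Averaging over labelings shows that the value is at least $p/4$.

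\emph{The marginal.}  Fix $x_0\in D$, put $U_0=\{x_0\}$, and start a queue containing the cell $K$.  At stage $j\ge1$, remove the first cell in the queue.  By continuity, shrink it to a cell $Q_j=K\cap[s_j]$, with $|s_j|\ge j$, such that all members of $\varphi(Q_j)$ agree on $U_0\cup\cdots\cup U_{j-1}$.  By the claim, choose $U_j$, $\nu_j$, and $n_j\ge j$ such that, with $F_j=\varphi(Q_j)|_{U_j}$,
\[
 \beta_j:=\val(F_j,\nu_j,I_{n_j,\nu_j})-\rho_{n_j}>0,
 \qquad
 |\nu_j|\le2^{-j}\min\bigl(\{1\}\cup\{\beta_i/n_i:i<j\}\bigr).
\]
For each $f\in F_j$, append to the queue a cell inside $Q_j$ on which $\varphi(\cdot)|_{U_j}=f$.  Call it the \emph{child of $j$ for $f$}.  Every child is removed at some later stage.  Define
\[
 \mu=\sum_j\nu_j+\Bigl(1-\sum_j|\nu_j|\Bigr)\delta_{x_0}.
\]
Let $\mu_j$ be obtained from $\mu$ by moving the mass of all $\nu_i$ with $i>j$ to $x_0$.  The total variation distance between $\mu^{n_j}$ and $\mu_j^{n_j}$ is at most $n_j\sum_{i>j}|\nu_i|<\beta_j$.

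\emph{The target.}  Fix a learner $A$ and a stage $j$.  Generate a sample from $\mu_j$ by running $n_j$ trials for $\nu_j$, and replacing each trial that hits nothing by a draw from the normalization of $\mu_j-\nu_j$.  These replacement points lie in $U_0\cup\cdots\cup U_{j-1}$.  Let $I$ be the set hit by the trials.  For $h\in\varphi(Q_j)$, the conditional law of the labeled sample given $I$ depends on $h$ only through $h|_I$.  Thus
\[
 B_u(h|_I)=\E[A_{n_j}(S,u)\mid I]
\]
defines a predictor, extended arbitrarily to other partial labelings.  Its loss is at least $\rho_{n_j}+\beta_j$ for some $f_j\in F_j$.  Since $\mu\ge\nu_j$, the total variation bound gives
\[
 L_{n_j}(A,\mu,h)>\rho_{n_j}\qquad\text{for every }h\in\varphi(Q_j)\text{ with }h|_{U_j}=f_j.
\]
Start at stage $1$, and pass from each stage $j$ to the stage that removes its child for $f_j$.  The cells visited are nested, closed, and nonempty, and their diameters tend to zero.  They have a common point, whose image under $\varphi$ is the required target.
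\end{proof}

\section{Consequences for the Antos--Lugosi problem}

\begin{theorem}[Rates and constants for targets in the class]\label{thm:main}
Let $\C$ be Borel-parameterized with $|\C|\ge3$.  Then
\[
 \kappa(\C)=\Pi(\C),
\]
and exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item \emph{Exponential rate:} $d(\C)=0$.  One learner has exponentially decaying error for every $\mu$ and $h\in\C$.  For some $\mu$, every learner has a target in $\C$ with $L_n\ge2^{-n-2}$ infinitely often.
\item \emph{Linear rate:} $d(\C)$ is a positive integer or $\omega$.  One learner has $L_n=O(1/n)$ for every $\mu$ and $h\in\C$.  If $d(\C)$ is an integer, then
\[
 d(\C)/(2e)\le\kappa(\C)\le\kappa^+(\C)\le d(\C).
\]
If $d(\C)=\omega$, both constants are infinite.
\item \emph{Arbitrarily slow rates:} $d(\C)=\infty$.  For every sequence $\rho_n\to0$ there is a marginal for which every learner has a target in $\C$ with $L_n>\rho_n$ infinitely often.
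\end{enumerate}
\end{theorem}

\begin{proof}
If $0\le c<\Pi(\C)$, some countable trace satisfies hypothesis (a) of Theorem~\ref{thm:lower}, so $\kappa(\C)\ge c$.  Together with Theorem~\ref{thm:sharp}, this proves the identity.  Part (b) follows from the identity, Theorem~\ref{thm:lin}, and \eqref{eq:compare}.  Part (c) is Theorem~\ref{thm:lower}(b).  The upper bound in (a) is Theorem~\ref{thm:exp}.

For the lower bound in (a), note that among three concepts there are two that agree at some point $x$ and differ at some point $x'$.  Let $\mu$ be uniform on $\{x,x'\}$.  With probability $2^{-n}$ only $x$ is sampled, so the two expected errors sum to at least $2^{-n-1}$.  One of them is at least $2^{-n-2}$ infinitely often.
\end{proof}

The same method gives an exact constant in the closure model.  If the errors of a sequence of concepts tend to zero, the sequence converges in $L^1(\mu)$ to a function of error zero.  A realizable distribution in the sense of \cite{BHMHY21,BHMST23} is therefore a pair $(\mu,h)$ with $h$ Borel and $\inf_\theta\mu(h_\theta\ne h)=0$.  Define $\overline\kappa(\C)$ like $\kappa(\C)$, with the supremum over all such $h$.  Define $\overline\Pi(\C)$ like $\Pi(\C)$, with each trace replaced by its closure in $\{0,1\}^D$.

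\begin{corollary}[The closure model]\label{cor:closure}
Theorem~\ref{thm:main} holds in the closure model when traces are replaced by their closures.  In particular, $\overline\kappa(\C)=\overline\Pi(\C)$.
\end{corollary}

\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:lower} to the closure of a trace.  The target, extended by $0$ off $D$, is Borel.  It is a pointwise limit of concepts on $D$, so it is allowed in the closure model.

Section~\ref{sec:upper} uses $h\in\C$ only through Theorem~\ref{thm:bridge}.  In the proof of that theorem, ignore the digits and let the adversary win if, for every $t$, some concept fits the first $t$ rounds.  The second player's winning set is coanalytic and finitely decidable.  If the adversary wins a play inside $D$, compactness gives a member of the closure of $\C|_D$ that fits all rounds.  So, as before, the adversary has no winning strategy.  Next, a concept $h_\theta$ disagrees with $h$ somewhere on $m$ independent points with probability at most $m\mu(h_\theta\ne h)$.  Hence, almost surely, every finite part of the array $(\xi_{t,F,i})$, labeled by $h$, is fitted by some concept.  The play constructed against $\sigma$ is again a win for the adversary, and the rest is unchanged.
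\end{proof}

The formula reduces questions about entire learning curves to calculations on finite classes.  Here is an example.

\begin{corollary}[A gap below one half]\label{cor:half}
For every Borel-parameterized class, either $\kappa(\C)=0$ or $\kappa(\C)\ge1/2$.  The thresholds $\{\one_{[\theta,\infty)}:\theta\in\R\}$ have $\kappa=1/2$.
\end{corollary}

\begin{proof}
If $\kappa(\C)>0$, some countable trace is uncountable, and every countable decomposition of it has an uncountable piece $G$.  It suffices to show $\pi(G)\ge1/2$.  Some coordinate splits $G$ into two uncountable parts, since otherwise all but countably many members of $G$ would coincide.  Iterating shows that $G$ has infinite Littlestone dimension.  By a theorem of Shelah, in the form of \cite[Theorem 3]{ALMM19}, such a class realizes all $m+1$ threshold patterns on some ordered set of $m$ points, for every $m$.

Give each of these points weight $w$, and average over the $m+1$ patterns.  The revealed points cut the patterns into runs of indistinguishable ones.  A run of length $\ell$ incurs total loss at least
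\[
 w\sum_{i=1}^{\ell-1}\min(i,\ell-i)\ge w(\ell^2-1)/4.
\]
The run lengths are independent geometric variables of parameter $p=1-e^{-w}$, with the last one truncated.  They have mean $1/p$ and second moment $(2-p)/p^2$.  Letting $m\to\infty$, the law of large numbers and Fatou's lemma give $\pi(G)\ge w(2-p-p^2)/(4p)$.  This tends to $1/2$ as $w\to0$.

Thresholds have an uncountable trace on $\mathbb Q$, so it remains to show that they have $\pi\le1/2$.  Given $U$ and $w$, replace the points of $U$, in order, by consecutive intervals of lengths $w_u$.  Label the line to their left by $0$ and to their right by $1$.  The target becomes a cut point of the line.  From $I_w$ the predictor can simulate a labeled Poisson process of rate $1$.  It places no point in a hidden interval, a process conditioned to be nonempty in a revealed interval, and an unconditioned process elsewhere.  It then cuts midway between the last $0$ and the first $1$.  Their distances from the true cut are independent standard exponentials $Y,Y'$, so the misclassified length has mean $\E|Y-Y'|/2=1/2$.  Averaging this classifier over each interval and over the simulation gives a predictor of loss at most $1/2$.
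\end{proof}

\section{Two strict separations}\label{sec:sep}

One might try to learn a target in $\C$ by cutting $\C$ into countably many pieces and using the closure theory on each.  The first witness shows that this can miss even an exponential rate.

\begin{theorem}[Separation from the closure model]
There is an uncountable Borel-parameterized class with $d(\C)=0$, every infinite subclass of which requires arbitrarily slow rates in the closure model.
\end{theorem}

\begin{proof}
Let $\X=\R^\N$.  For $\theta\in\R$, let $h_\theta(x)=1$ exactly when $\theta$ is an entry of $x$.  This evaluation map is Borel.  Only countably many reals occur in a countable set of sequences, so every countable trace is countable.

Let $\theta_1,\theta_2,\ldots$ be distinct, and list the finite subsets of $\N$ as $E_1,E_2,\ldots$.  Let $x^i\in\X$ enumerate $\{\theta_m:i\in E_m\}$.  Then $h_{\theta_m}(x^i)=\one[i\in E_m]$.  The trace of $\{h_{\theta_m}:m\in\N\}$ on $D=\{x^i:i\in\N\}$ is thus dense in $\{0,1\}^D$.  Classes of finite VC dimension are nowhere dense in this cube, so by Baire's theorem countably many of them cannot cover it.  Apply Corollary~\ref{cor:closure}.
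\end{proof}

The second witness shows that the Borel witness set is needed for more than measurability.  It uses a classical ladder system and Fodor's lemma: a function with $f(\delta)<\delta$ on a stationary subset of $\omega_1$ is constant on a stationary subset \cite[Chapter 8]{Jech03}.

\begin{theorem}[Borel parameterization cannot be dropped]
There is a class of Borel concepts on a Polish space, all of whose countable traces are countable, with the following property.  For every learner, measurable or not, and every sequence $\rho_n\to0$, some target in the class and some countably supported marginal have $L_n>\rho_n$ infinitely often.
\end{theorem}

\begin{proof}
Identify $\omega_1$ with a subset of $\R$, and let $\X=\bigsqcup_{k\ge1}\R^k$.  For each countable limit ordinal $\delta$, choose a cofinal set $Y_\delta\subseteq\delta$ of order type $\omega$.  Put
\[
 h_\delta(x_1,\ldots,x_k)=\#\{i:x_i\in Y_\delta\}\bmod2.
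\]
Each $h_\delta$ is Borel.  The ordinals occurring in a countable $D\subseteq\X$ lie below some $\alpha<\omega_1$.  Then $h_\delta|_D$ is determined by $Y_\delta\cap\alpha$, which is finite for $\delta>\alpha$.  So all countable traces are countable.

Suppose a learner $A$ has $L_n\le\rho_n$ eventually, for every target and every countably supported marginal.  Let $\Delta_\delta$ be the set of distributions on the countable set of tuples from $\delta$, with the complete $\ell^1$ metric.  The closed sets
\[
 \{\mu\in\Delta_\delta:L_n(A,\mu,h_\delta)\le\rho_n\text{ for all }n\ge m\},\qquad m\in\N,
\]
cover $\Delta_\delta$.  By Baire's theorem one has an interior point.  Hence there are $m\in\N$ and a finitely supported rational $\mu_0\in\Delta_\delta$ such that
\begin{equation}\label{eq:baire}
 L_n\bigl(A,(1-1/m)\mu_0+\nu/m,h_\delta\bigr)\le\rho_n\qquad\text{for all }n\ge m,\ \nu\in\Delta_\delta.
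\end{equation}
The support of $\mu_0$ involves finitely many ordinals below $\delta$.  Apply Fodor's lemma to the largest of them.  Only countably many possibilities then remain for $m$, $\mu_0$, and the labels of $h_\delta$ on the support of $\mu_0$.  These data are therefore constant on a stationary set $E$.

There is an $\alpha\in E$ such that every finite initial segment of $Y_\alpha$ begins uncountably many $Y_\delta$ with $\delta\in E$.  If not, choose an exceptional segment for each $\alpha\in E$.  The same use of Fodor's lemma makes that segment constant on an uncountable set, a contradiction.  For this $\alpha$, the finite sets $Y_\delta\cap\alpha$, with $\delta\in E$ and $\delta>\alpha$, have unbounded size.

The corresponding concepts thus define infinitely many linear functionals on the $\mathbb F_2$-vector space of finite subsets of $\alpha$.  For any $n$, choose $2^{2n}$ linearly independent ones, and index them by $\{0,1\}^{2n}$.  Their values can be prescribed arbitrarily, so for each $i\le2n$ there is a tuple from $\alpha$ on which the functional indexed by $\eta$ equals $\eta_i$.  Let $\nu$ be uniform on these $2n$ tuples.  The chosen concepts shatter them and agree on the support of $\mu_0$.  Each tuple is missed by the sample with probability at least $1/2$.  The left side of \eqref{eq:baire}, averaged over the chosen concepts, is therefore at least $1/(4m)$.  This is impossible for large $n$.
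\end{proof}

\section{Discussion and open problems}

\paragraph{Closure under countable unions.}
A countable union of Borel-parameterized classes is Borel-parameterized, and its traces are the unions of their traces.  Theorem~\ref{thm:main} therefore gives $\kappa(\bigcup_i\C_i)=\sup_i\kappa(\C_i)$.  It also shows that learnability at an exponential rate, and at a linear rate, is preserved by countable unions.  The finite subsets of $\N$ show that neither holds in the closure model.

\paragraph{Relationship to nonuniform learning.}
In the terminology of Benedek and Itai \cite{BI94}, $d(\C)\ne\infty$ says that every countable restriction of $\C$ is nonuniformly learnable.  For Borel-parameterized classes this local condition yields one learner with a linear rate under all marginals, including nonatomic ones.  The first witness of Section~\ref{sec:sep} shows that $\C$ itself need not be a countable union of VC classes.

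\paragraph{Knowledge of the marginal.}
Our lower bounds hold against learners that know $\mu$, while the learners of Theorems~\ref{thm:exp} and~\ref{thm:lin} do not use it.  Unlimited unlabeled data thus cannot change the optimal rate of a class, and can improve its strong minimax constant by a factor of at most $2e$.

\begin{openproblem}[Unknown marginals]
Find an exact formula for $\kappa^+(\C)$.  Is it determined by the countable traces of a Borel-parameterized class?
\end{openproblem}

\begin{openproblem}[Geometric classes]
Evaluate $\Pi$ for halfspaces and balls in $\R^k$.
\end{openproblem}

\begin{openproblem}[Noisy labels]
Classify the optimal rates of excess error when labels are noisy and some member of the class is a Bayes classifier.
\end{openproblem}

\end{document}
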